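# Dimension-Uniform Borel Summation of the Small-Noise Likelihood in Analytic Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of the probability flow ODE can be read off a single trajectory, while that of a stochastic sampler is an integral over all paths. Hirono, Tanaka and Fukushima proposed to treat the noise level $h$ as Planck's constant and computed the first term of the resulting WKB expansion. We prove that the full expansion can be summed exactly. We assume a Gaussian prior and a score of the form $-x+r(x,t)$, where $r$ is bounded and holomorphic in a complex tube and its Jacobian has bounded column sums. Convolutional networks with common analytic activations and a bounded output meet these conditions uniformly in the image size. For bounded data in dimension $d$ and $h<1/C$, the error in the log-likelihood after $N$ terms is at most $d\,C^NN!\,h^N$, where $C$ does not depend on $d$. In this range the Borel sum of the series equals the log-likelihood. In each fixed dimension, the series of the likelihood itself is Borel summable at every $h>0$, including the reverse SDE. Two examples show that the factorial growth and the dimension-free threshold on $h$ are unavoidable.

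## 1 Introduction

A trained score network defines a family of samplers indexed by a noise level $h\ge0$ (Zhang & Chen, 2023). The member $h=0$ is the probability flow ODE, and $h=1$ is the reverse SDE (Song et al., 2021a). With an imperfect score they generate different distributions, and noise is observed to help some models and harm others (Karras et al., 2022). The negative log-likelihood (NLL) is a natural basis for comparison, but the change-of-variables formula (Chen et al., 2018) provides it only at $h=0$.

Hirono et al. (2024) observed that $h$ enters the path integral of the sampler as Planck's constant enters quantum mechanics. This suggests a Wentzel–Kramers–Brillouin (WKB) expansion of the model density,
$$\log q_0^h(x)\sim a_0(x)+a_1(x)h+a_2(x)h^2+\cdots .$$
They derived $a_1$ and used its sign to assess the benefit of noise on two-dimensional data.

Two questions decide whether this is a method for evaluating likelihoods. The first is whether the series determines the likelihood at all. Semiclassical series usually diverge, and they cannot distinguish functions that differ by $e^{-c/h}$. The second is whether it survives in high dimension. Noise moves a sample by about $\sqrt{hd}$ and can change its density by a factor $e^{chd}$, so direct perturbation estimates require $hd\ll1$. For images this excludes every noise level of interest.

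We answer both questions for models with a Gaussian prior whose score is the Gaussian score plus a bounded analytic network (Assumption 3.1). The results are the following.

- For bounded data and bounded column sums of the network's Jacobian, the WKB series of the log-likelihood per dimension is Borel summable to the true value for $h<1/C$. Neither $C$ nor the error bounds per dimension depend on $d$ (Theorem 4.1). The network need not be local, weak or accurate, and the time horizon is arbitrary.
- Below a threshold of the same kind, an explicit rearrangement of the series converges at a dimension-free rate. When the mean of $a_1/d$ is bounded away from zero, its sign decides whether noise helps on a dimension-free interval (Corollaries 4.2 and 4.3).
- In each fixed dimension, the likelihood at every $h>0$ is the Borel sum of its series (Theorem 4.4). The likelihood of the reverse SDE is thus given by an explicit formula in the derivatives of the network along one deterministic trajectory.
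- The coefficients can grow like $d\,n!$, up to exponential factors. There is also a family of models for which all corrections per dimension vanish as $d\to\infty$, although the log-likelihoods at $h=0$ and $h=1$ differ by order $d$ (Propositions 5.1 and 5.2).

## 2 Related works

**Likelihood of stochastic samplers.** Song et al. (2021b) bound this likelihood variationally, and Huang et al. (2021) express it by the Feynman–Kac formula. Lu et al. (2022) propagate derivatives of the ODE log-density along a trajectory. The expansion studied here is that of Hirono et al. (2024). Winterhalder (2026) computes fluctuation corrections in a related path integral. Cao et al. (2023) and Schaeffer et al. (2025) study the effect of noise through asymptotics and bounds for the KL divergence. We know of no earlier resummation of this expansion, or of all-order remainder bounds for it that are uniform in $d$.

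**Small-noise expansions and Borel summation.** Asymptotic expansions in fixed dimension are classical (Fleming & Souganidis, 1986). Borel summability is known for the heat equation (Lutz et al., 1999) and for small-time expansions of certain heat kernels and symmetric diffusions (Hargé, 2013; Albeverio & Smii, 2018). Summability uniform in the volume is a theme of constructive field theory, where it was obtained by cluster expansions for local interactions (Eckmann et al., 1975). Here the flow can couple every coordinate to every other one, and we use no cluster expansion. We rely on the Nevanlinna–Sokal theorem (Sokal, 1980) and the classical passage from Borel sums to factorial series.

**Complex weights and zeros of partition functions.** Weingarten (2002) and Salcedo (2016) represent complex weights by probability measures on complexified variables. The two-line formula in Lemma B.1 is Salcedo's, and we prove the positivity and tail bounds that we need. Doss (1980) represents Feynman integrals by complex paths with unbounded imaginary parts. Proving that a partition function is nonzero by integrating one coordinate at a time follows Barvinok (2024). For Lipschitz interactions among $k$ variables his zero-free radius is of order $k^{-1/2}$, which is sharp. Lemma C.1 shows that no such loss occurs for holomorphic interactions and small fluctuations.

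## 3 Path integral for diffusion models with analytic scores

### 3.1 Forward and reverse processes

We take the forward process $dx_t=-x_t\,dt+\sqrt2\,dw_t$ on $[0,T]$, the prior $\pi=\mathcal N(0,I_d)$, and a score model $s(x,t)=-x+r(x,t)$. The sampler runs
$$dx_t=[-x_t-(1+h)s(x_t,t)]\,dt+\sqrt{2h}\,d\bar w_t \tag{1}$$
backward from $x_T\sim\pi$. Its density solves
$$-\partial_tq^h_t=-\nabla\cdot\big((r+hs)q_t^h\big)+h\Delta q_t^h,\qquad q_T^h=\pi. \tag{2}$$

Other linear schedules reduce to this one. For $dx=f(t)x\,dt+g(t)\,dw$ with $g>0$, let $v_t>0$ solve $\dot v=2fv+g^2$, and use the variable $x/\sqrt{v_t}$ and the time $\int g^2/(2v)$. A model with prior $\mathcal N(0,v_TI)$ and score $-x/v_t$ plus a bounded term then takes the form above. An example is the score $(\alpha_tD-x)/\sigma_t^2$ of a bounded denoiser $D$, stopped at a positive noise scale, with $v_t=\sigma_t^2$.

### 3.2 Models

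Let $\mathbb T_\rho=\{z\in\mathbb C^d:\max_i|\operatorname{Im}z_i|<\rho\}$.

**Assumption 3.1.** For some $0<\rho\le1\le M$, the field $r$ is continuous on $\mathbb T_\rho\times[0,T]$, holomorphic in $z$, and real for real $z$. On this set,
$$\max_i|r_i|\le M,\qquad \max_j\sum_i|\partial_jr_i|\le M .$$

The second bound limits the total influence of one input coordinate. For fixed $d$ it follows from the first by Cauchy's estimate, after changing $M$ and $\rho$.

**Proposition 3.2.** *Let $r$ be a composition of $D$ layers $z\mapsto\sigma(Wz+b)$, with real weights and biases continuous in $t$, and let $K\ge1$. Suppose that every $W$ has absolute row and column sums at most $K$. Suppose that each unit's activation is real on $\mathbb R$ and holomorphic with $|\sigma'|\le K$ on $|\operatorname{Im}z|<1$, and that the last activations are bounded by $K$ there. Then Assumption 3.1 holds with $M=1/\rho=K^{2D}$.*

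*Proof.* Each affine map and each activation multiplies the largest imaginary part by at most $K$. All preactivations therefore stay in the unit strip. The Jacobian is a product of $2D$ matrices whose $\ell^1$ operator norms are at most $K$. ∎

The identity, tanh, swish, softplus and GELU are admissible hidden activations. The row and column sums of a convolution are bounded in terms of its filters alone.

### 3.3 The likelihood as a path integral

Fix a data point $x$. For a path $w$ and a parameter $\lambda$, define
$$Y_t=x+w_t-(1+\lambda)\int_0^tr(Y_u,u)\,du, \tag{3}$$
$$V_\lambda(y,t)=\lambda\Big(\frac d2-\frac{y\cdot y}4\Big)+(1+\lambda)\Big(\frac{y\cdot r}2-\nabla\cdot r\Big),$$
$$\Phi_\lambda(w)=\exp\Big(-\frac{Y_T\cdot Y_T}4+\int_0^TV_\lambda(Y_t,t)\,dt\Big).$$
The dot product is bilinear on complex vectors.

**Proposition 3.3.** *Under Assumption 3.1, for $h>0$ and a standard Brownian motion $W$ in $\mathbb R^d$,*
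$$Z(h):=(2\pi)^{d/2}e^{|x|^2/4}\,q_0^h(x)=\mathbb E\,\Phi_h(\sqrt{2h}\,W). \tag{4}$$
*The function $Z$ extends holomorphically to $\operatorname{Re}h>0$.*

This form of the Feynman–Kac formula is derived in Appendix A.1.

## 4 Log-likelihood by resummed WKB expansion

### 4.1 All orders from one trajectory

Insert $\log q_t^h=\sum_nu_n(x,t)h^n$ into (2). Let $D_t=\partial_t-r\cdot\nabla$ be the derivative along the probability flow $\dot x_t=-r(x_t,t)$. Then $D_tu_0=\nabla\cdot r$ with $u_0(\cdot,T)=\log\pi$. For $n\ge1$,
$$-D_tu_n=\Delta u_{n-1}+\sum_{j+k=n-1}\nabla u_j\cdot\nabla u_k-s\cdot\nabla u_{n-1}-\delta_{n1}\nabla\cdot s,\qquad u_n(\cdot,T)=0. \tag{5}$$
The WKB coefficients are $a_n=u_n(x,0)$. Thus $a_0$ is the ODE log-likelihood, and $a_1$ is the correction of Hirono et al. (2024).

Differentiating these equations shows that the numbers $\partial^\alpha u_n(x_t,t)$ with $|\alpha|+2n\le2N$ obey a closed system of ODEs. Hence $a_0,\dots,a_N$ depend only on derivatives of the network along the trajectory that starts at $x$.

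### 4.2 Summability uniformly in the dimension

**Theorem 4.1.** *Under Assumption 3.1 there is a constant $C=C(M,\rho,T)$ such that the following hold for every $d$ and every $x\in[-M,M]^d$.*

*(a) The function $h\mapsto\log q_0^h(x)$ extends holomorphically to $\{\operatorname{Re}h>0,\ |h|<1/C\}$. There, for all $N\ge1$,*
$$\Big|\log q_0^h(x)-\sum_{n<N}a_nh^n\Big|\le d\,C^NN!\,|h|^N. \tag{6}$$

*(b) The series $B(\zeta)=\sum_{n\ge1}a_n\zeta^n/n!$ converges for $|\zeta|<1/C$ and continues holomorphically to the points at distance less than $1/C$ from $[0,\infty)$. At distance less than $1/(2C)$ it satisfies $|B(\zeta)|\le K_*d\,e^{C|\zeta|}$, where $K_*$ is an absolute constant. For $0<h<1/C$,*
$$\log q_0^h(x)=a_0+\frac1h\int_0^\infty e^{-\zeta/h}B(\zeta)\,d\zeta. \tag{7}$$

The proof occupies Appendices B–D. Its main task is to show that $Z(h)$ has no zeros in a complex region that does not shrink with $d$. Two obstacles arise. For nonreal $h$ the Wiener weight is not a measure on real paths (Cameron, 1960). Moreover, the phase of $\Phi_h$ is a sum of $d$ terms, so large cancellations are possible.

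We remove the first obstacle by replacing the complex weight with a probability measure on complex paths of small imaginary part. We then integrate out the $d$ coordinate paths one at a time. By the Schwarz–Pick lemma, each integration preserves a bound on the influence of every remaining coordinate, with exactly the same constant. The argument can therefore be repeated any number of times.

The theorem gives two ways to use finitely many coefficients.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $0<h<1/C$.*

*(a) With $N=\lfloor1/(Ch)\rfloor$, the error in (6) is at most $4d\,2^{-1/(Ch)}$.*

*(b) Let $b_n$ be the coefficient of $z^n$ in $B(-\log(1-z)/(4C))$, which is a linear combination of $a_1,\dots,a_n$. If $\mu:=1/(4Ch)>5/4$, then for all $N\ge1$,*
$$\Big|\log q_0^h(x)-a_0-\sum_{n=1}^N\frac{n!\,b_n}{(\mu+1)\cdots(\mu+n)}\Big|\le K_\mu\,d\,N^{5/4-\mu},$$
*where $K_\mu$ depends only on $\mu$.*

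For $h<1/(5C)$, any accuracy in bits per dimension is thus reached at an order that does not depend on $d$. The first-order test for the benefit of noise is also valid in high dimension.

**Corollary 4.3.** *Under Assumption 3.1, let the data law $p_0$ be supported in $[-M,M]^d$. Put $\mathrm{NLL}(h)=-\mathbb E_{p_0}\log q_0^h$ and $\bar a=\mathbb E_{p_0}a_1/d$. For $0<h<1/C$,*
$$\Big|\frac{\mathrm{NLL}(h)-\mathrm{NLL}(0)}d+\bar a\,h\Big|\le2C^2h^2 .$$
*In particular, for $0<h<|\bar a|/(2C^2)$, noise strictly lowers the NLL if $\bar a>0$ and strictly raises it if $\bar a<0$.*

### 4.3 Every noise level in fixed dimension

For the likelihood itself, the restriction on $h$ disappears. Define $c_n$ by the formal identity $\sum c_nh^n=\exp\sum a_nh^n$.

**Theorem 4.4.** *Under Assumption 3.1, fix $d$ and $x\in\mathbb R^d$. The series $\widetilde B(\zeta)=\sum_{n\ge0}c_n\zeta^n/n!$ converges near zero. It continues holomorphically to a half-strip around $[0,\infty)$, where it is $O(e^{\epsilon|\zeta|})$ for every $\epsilon>0$. For every $h>0$,*
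$$q_0^h(x)=\frac1h\int_0^\infty e^{-\zeta/h}\,\widetilde B(\zeta)\,d\zeta .$$

This theorem and the two corollaries are proved in Appendix D.4.

## 5 Examples

### 5.1 Divergence for a 1-dim. network

**Proposition 5.1.** *Let $d=1$, $r(x,t)=\epsilon\tanh^3x$ and $T>0$, and evaluate the coefficients at $x=0$. For almost every $\epsilon\in\mathbb R$,*
$$\limsup_{n\to\infty}\,(|a_n|/n!)^{1/n}>0 .$$

The WKB series then diverges for every $h\ne0$, so resummation is necessary. Taking $d$ independent copies multiplies $a_n$ by $d$ and leaves $M$ and $\rho$ unchanged. Both factors $d$ and $N!$ in (6) are therefore of the right order. The proof is in Appendix E.1.

### 5.2 A mean-field transition that no order detects

**Proposition 5.2.** *Let $T=1$ and*
$$r_i(x,t)=-\kappa\,m(x)^2\tanh x_i,\qquad m(x)=\frac1d\sum_j\tanh x_j,$$
*where $\kappa$ is a sufficiently large constant. Assumption 3.1 holds uniformly in $d$. At $x=0$,*
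$$\lim_{d\to\infty}\frac{a_n}d=0\quad\text{for all }n\ge1,\qquad\text{but}\qquad\liminf_{d\to\infty}\frac1d\log\frac{q_0^{1}(0)}{q_0^{0}(0)}>0 .$$

At $x=0$, this model and the model $r=0$ have the same limiting coefficients per dimension and different log-likelihoods per dimension at $h=1$. So a threshold on $h$ is needed in Theorem 4.1, and Theorem 4.4 has no counterpart per dimension. The difference comes from paths on which all coordinates shift together. The proof is in Appendix E.2.

## 6 Conclusions

For bounded analytic networks and a Gaussian prior, the WKB expansion contains the exact likelihood of the stochastic sampler. Borel summation recovers it at every noise level in fixed dimension. With bounded column sums and bounded data, it recovers the log-likelihood per dimension uniformly in $d$ below a noise threshold. Beyond that threshold a phase transition can occur. Whether trained image models undergo one before $h=1$ is an open question.

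**Limitations.** The constant $C$ produced by the proof is at least exponential in $MT/\rho$, so we do not claim a numerically useful threshold for present networks. The assumption excludes ReLU activations and unbounded $r$, including the network with a linear last layer in the experiments of Hirono et al. (2024). The direct ODE system for order $N$ has $O_N(d^{2N})$ unknowns. We do not treat time discretization, and we do not predict the sign of $a_1$ for trained models.

## References

Albeverio, S. and Smii, B. Borel summation of the small time expansion of some SDE's driven by Gaussian white noise. arXiv:1810.13158, 2018.

Barvinok, A. On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179, 2024.

Cameron, R. H. A family of integrals serving to connect the Wiener and Feynman integrals. *J. Math. and Phys.*, 39, 1960.

Cao, Y., Chen, J., Luo, Y., and Zhou, X. Exploring the optimal choice for generative processes in diffusion models: Ordinary vs stochastic differential equations. *NeurIPS*, 2023.

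Chen, R. T. Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. Neural ordinary differential equations. *NeurIPS*, 2018.

Doss, H. Sur une résolution stochastique de l'équation de Schrödinger à coefficients analytiques. *Commun. Math. Phys.*, 73, 1980.

Eckmann, J.-P., Magnen, J., and Sénéor, R. Decay properties and Borel summability for the Schwinger functions in $P(\phi)_2$ theories. *Commun. Math. Phys.*, 39, 1975.

Fleming, W. H. and Souganidis, P. E. Asymptotic series and the method of vanishing viscosity. *Indiana Univ. Math. J.*, 35, 1986.

Hargé, T. Borel summation of the small time expansion of the heat kernel. The scalar potential case. arXiv preprint, 2013.

Hirono, Y., Tanaka, A., and Fukushima, K. Understanding diffusion models by Feynman's path integral. *ICML*, 2024. arXiv:2403.11262.

Huang, C.-W., Lim, J. H., and Courville, A. A variational perspective on diffusion-based generative models and score matching. *NeurIPS*, 2021.

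Karras, T., Aittala, M., Aila, T., and Laine, S. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

Lu, C., Zheng, K., Bao, F., Chen, J., Li, C., and Zhu, J. Maximum likelihood training for score-based diffusion ODEs by high order denoising score matching. *ICML*, 2022.

Lutz, D. A., Miyake, M., and Schäfke, R. On the Borel summability of divergent solutions of the heat equation. *Nagoya Math. J.*, 154, 1999.

Salcedo, L. L. Gibbs sampling of complex-valued distributions. *Phys. Rev. D*, 94, 2016. arXiv:1510.09064.

Schaeffer, B. P., Rosa, R. M. S., and Valle, G. The effect of stochasticity in score-based diffusion sampling: a KL divergence analysis. arXiv:2506.11378, 2025.

Sokal, A. D. An improvement of Watson's theorem on Borel summability. *J. Math. Phys.*, 21, 1980.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021a.

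Song, Y., Durkan, C., Murray, I., and Ermon, S. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021b.

Weingarten, D. Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals. *Phys. Rev. Lett.*, 89, 2002.

Winterhalder, R. Unifying generative models with path integrals. arXiv:2608.12438, 2026.

Zhang, Q. and Chen, Y. Fast sampling of diffusion models with exponential integrator. *ICLR*, 2023.

## A From the Fokker–Planck equation to the path integral

In this appendix constants may depend on $d$. By Cauchy's estimate, every spatial derivative of $r$ is bounded and continuous on $\mathbb R^d\times[0,T]$.

### A.1 Proof of Proposition 3.3

For $\psi_t=(2\pi)^{d/2}e^{|x|^2/4}q_t^h$, Eq. (2) becomes
$$-\partial_t\psi=-h\mathcal N\psi+(1+h)\Big(\frac x2-\nabla\Big)\cdot(r\psi)=h\Delta\psi-(1+h)\,r\cdot\nabla\psi+V_h\psi, \tag{8}$$
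with $\psi_T=e^{-|x|^2/4}$. Here $\mathcal N=-\Delta+|x|^2/4-d/2$ is the harmonic oscillator, with spectrum $\{0,1,2,\dots\}$.

The domain $\mathcal H^k$ of $(1+\mathcal N)^{k/2}$ consists of the $\psi$ with $x^\alpha\partial^\beta\psi\in L^2$ for $|\alpha|+|\beta|\le k$. The map $\psi\mapsto(x/2-\nabla)\cdot(r\psi)$ is bounded from $\mathcal H^k$ to $\mathcal H^{k-1}$, uniformly and strongly continuously in $t$. The spectral theorem gives
$$\|e^{-h\tau\mathcal N}\|_{\mathcal H^{k-1}\to\mathcal H^k}\le1+(\tau\operatorname{Re}h)^{-1/2}.$$
The $j$th term of the Duhamel series for (8) is therefore holomorphic in $h$ and has $\mathcal H^k$ norm at most $K^{j+1}/\sqrt{j!}$, locally uniformly on $\operatorname{Re}h>0$. This holds for every $k$. So the sum is a classical solution, Schwartz in $x$, and its point values are holomorphic in $h$ by Sobolev embedding.

For $h>0$ this solution gives the density of (1), by uniqueness for the Fokker–Planck equation with Lipschitz drift. The potential $V_h$ is then bounded above. With $w=\sqrt{2h}\,W$ and $\lambda=h$ in (3), Itô's formula shows that $\psi_t(Y_t)\exp\int_0^tV_h$ is a martingale. Equating its means at $0$ and $T$ gives (4). ∎

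### A.2 Identification of the coefficients

Write formally $\exp\sum u_nh^n=\sum q^{(n)}h^n$. The flow moves points a bounded distance and has bounded derivatives. Hence $u_0=-|x|^2/2+O(1+|x|)$, all derivatives of each $u_n$ grow at most polynomially, and each $q^{(n)}$ is Schwartz, uniformly in $t$.

The difference $q^h-\sum_{n<N}h^nq^{(n)}$ vanishes at $t=T$. It solves (2) with the bounded source $h^N[\Delta q^{(N-1)}-\nabla\cdot(sq^{(N-1)})]$. The zeroth-order coefficient $-\nabla\cdot(r+hs)$ of (2) is bounded uniformly for $0<h\le1$. By the Feynman–Kac formula the difference is $O(h^N)$. Since $q^{(0)}>0$, we obtain the asymptotic expansions
$$q_0^h(x)\sim\sum c_nh^n,\qquad\log q_0^h(x)\sim\sum a_nh^n\qquad(h\downarrow0). \tag{9}$$

## B Complex noise as an average over complex paths

Fix $N\ge1$ and let $E_N(z)=\sum_{j\le N}z^j/j!$. Since $(2j)!/j!\le(2N)^j$ for $j\le N$,
$$|E_N(z)|\le\exp\sqrt{2N|z|}. \tag{10}$$
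For $\operatorname{Re}\eta>0$ and $\theta\in\mathbb C$, put
$$G_\eta(dy)=\frac{e^{-y^2/4\eta}}{\sqrt{4\pi\eta}}\,dy,\qquad L_{\eta,\theta}\,g=\int_{\mathbb R}E_N(\theta\partial^2)g\;dG_\eta .$$
By the heat equation, $L_{\eta,\theta}g$ is the Taylor polynomial of degree $N$ in $\theta$ of $\int g\,dG_{\eta+\theta}$, whenever $g$ is holomorphic and exponentially bounded in a strip.

### B.1 One variable

**Lemma B.1.** *There is an absolute $\epsilon_0>0$ with the following property. If $\operatorname{Re}\eta>0$, $|\eta|\le\epsilon_0$ and $N|\theta|\le\epsilon_0$, there is a complex random variable $\zeta$ with $|\operatorname{Im}\zeta|=1$ and $\mathbb Ee^{|\zeta|}\le20$ such that $L_{\eta,\theta}g=\mathbb Eg(\zeta)$ for all $g$ that are holomorphic and $O(e^{|\operatorname{Re}z|})$ on $|\operatorname{Im}z|<2$.*

*Proof.* Let $p(k)=L_{\eta,\theta}e^{ik\,\cdot}=e^{-\eta k^2}E_N(-\theta k^2)$ and $p^*(k)=\overline{p(\bar k)}$. Define
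$$\widehat Q_\pm=\frac{p+p^*}{4\cosh k}\mp\frac{p-p^*}{4\sinh k},\qquad Q_\pm(y)=\frac1{2\pi}\int_{\mathbb R}\widehat Q_\pm(k)e^{-iky}\,dk .$$
Since $p$ is even and $p(0)=1$, the singularity at zero is removable and the $Q_\pm$ are real. Also
$$\widehat Q_+(k)e^{-k}+\widehat Q_-(k)e^{k}=p(k). \tag{11}$$

On $|\operatorname{Im}k|\le2$, the condition $\operatorname{Re}\eta>0$ and (10) give
$$|p(k)|\le\exp\big(4\epsilon_0(1+|k|)+\sqrt{2\epsilon_0}\,|k|\big).$$
Moreover $p\to1$ on bounded sets as $\epsilon_0\to0$. Hence
$$\epsilon_1:=\sup_{|\operatorname{Im}k|\le2}|p(k)-1|\,e^{-|\operatorname{Re}k|/2}$$
tends to zero with $\epsilon_0$, uniformly in $\eta,\theta,N$.

In this strip the only possible poles of $\widehat Q_\pm-1/(2\cosh k)$ are simple ones at $\pm i\pi/2$, with residues $O(\epsilon_1)$. The function is $O(\epsilon_1e^{-|\operatorname{Re}k|/2})$ on the boundary lines and for $|\operatorname{Re}k|\ge1$. Shift the contour to $\operatorname{Im}k=-2$ if $y\ge0$, and to $\operatorname{Im}k=2$ otherwise. This gives
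$$Q_\pm(y)=\tfrac14\operatorname{sech}(\pi y/2)+O(\epsilon_1e^{-\pi|y|/2}).$$
For small $\epsilon_0$, therefore, $0\le Q_\pm(y)\le\frac12\operatorname{sech}(\pi y/2)$.

Give $\zeta$ the density $Q_\pm(y)$ on the line $y\pm i$. By (11) at $k=0$ this is a probability law, and $\mathbb Ee^{|\zeta|}\le4e/(\pi/2-1)\le20$. Eq. (11) is the claimed identity for $g(z)=e^{ikz}$ with real $k$. For general $g$ and $\epsilon>0$, the Fourier transform of $g(z)e^{-\epsilon z^2}$ is $O(e^{-3|k|/2})$, so Fubini's theorem gives the identity for this function. Let $\epsilon\to0$. Dominated convergence applies on both sides, by Cauchy's estimate and $1<\pi/2$. ∎

### B.2 One path

Let $e_{n,k}$ be the Schauder functions on $[0,T]$, normalized so that their sum with independent standard Gaussian coefficients converges uniformly to Brownian motion. Level $n\ge0$ has at most $2^n$ functions. Their supports have disjoint interiors, and their heights are at most $\sqrt T\,2^{-n/2}$.

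Let $\mathcal E_J$ be the complex span of the levels $n\le J$, with the supremum norm $\|\cdot\|$. Let $\mathcal L_{h,\theta}$ act on a function on $\mathcal E_J$ by applying $L_{h,\theta}$ to every Schauder coefficient.

**Lemma B.2.** *Let $\delta>0$, $\operatorname{Re}h>0$ and $|h|,\,N|\theta|\le\epsilon_0\delta^2/(16T)$. For every $J$ there is a random $\omega\in\mathcal E_J$ with*
$$\|\operatorname{Im}\omega\|\le\delta,\qquad\mathbb Ee^{\|\omega\|/\delta}\le K_0, \tag{12}$$
*where $K_0$ is absolute, such that $\mathcal L_{h,\theta}F=\mathbb EF(\omega)$ for all $F$ that are holomorphic and $O(e^{\|w\|/\delta})$ on $\|\operatorname{Im}w\|<2\delta$.*

*Proof.* Put $\epsilon=\delta/(4\sqrt T)$ and $\omega=\epsilon\sum\zeta_{n,k}e_{n,k}$. The $\zeta_{n,k}$ are independent and come from Lemma B.1 with parameters $(h/\epsilon^2,\theta/\epsilon^2)$. Let $p_n=2^{-n/2}/4$, so that $\sum p_n<1$. For any coefficients,
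$$\Big\|\epsilon\sum z_{n,k}e_{n,k}\Big\|\le\delta\sum_np_n\max_k|z_{n,k}| .$$
This gives the first bound in (12). It also shows that $F$ satisfies the hypothesis of Lemma B.1 in each $z_{n,k}$, so the identity follows one coefficient at a time. Finally, independence and Jensen's inequality give
$$\mathbb Ee^{\|\omega\|/\delta}\le\prod_{n\ge0}(20\cdot2^n)^{p_n}=:K_0<\infty .\qquad∎$$

## C Absence of zeros in any dimension

Let $U=\{\gamma\in\mathcal E_J:\|\operatorname{Im}\gamma\|<\varrho\}$, and let $\mathcal B$ be a complex Banach space.

**Lemma C.1.** *For all $\varrho>0$ and $K\ge1$ there is $\delta=\delta(\varrho,K)\in(0,\min(\varrho/2,1/K)]$ such that the following holds for all $d$, $J$ and $\mathcal B$. Assume:*

*(i) $F:U^d\to\mathbb C$ and $\beta_i:U^d\to\mathcal B$ are holomorphic, and $\|\beta_i\|\le1$. If $w,w'$ differ only in the $j$th path, then*
$$|F(w)-F(w')|+\sum_i\|\beta_i(w)-\beta_i(w')\|\le K\|w_j-w_j'\| .$$

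*(ii) $\varphi_i(\gamma,\beta)$ is holomorphic for $\gamma\in U$ and $\|\beta\|<3$, with $\varphi_i(0,\beta)=1$ and $|\varphi_i(\gamma,\beta)|\le Ke^{K\|\gamma\|}$.*

*(iii) $\omega_1,\dots,\omega_d\in\mathcal E_J$ are independent and satisfy (12).*

*Then*
$$2^{-d}\le\Big|\mathbb E\Big[e^{F(\omega)-F(0)}\prod_i\varphi_i(\omega_i,\beta_i(\omega))\Big]\Big|\le2^d. \tag{13}$$

*Proof.* The constants $K_1,K_2,K_3$ below depend only on $\varrho$ and $K$.

**Step 1: replace the unbounded factors.** Let $U'=\{\gamma:\|\operatorname{Im}\gamma\|\le\varrho/2\}$. Cauchy's estimate along the segment from $0$ to $\gamma\in U'$ gives
$$|\varphi_i(\gamma,\beta)-1|\le\Lambda(\gamma):=K_1\|\gamma\|e^{K\|\gamma\|}.$$
Set $\chi_i=(\varphi_i-1)/\Lambda$, with $\chi_i=0$ at $\gamma=0$. Then $|\chi_i|\le1$. By Cauchy's estimate, $\chi_i(\gamma,\cdot)$ is 1-Lipschitz on the closed unit ball.

Give each coordinate a state $z_i=(w_i,\xi_i,\gamma_i)$ in $\Omega=U\times\{\xi\in\mathbb C:|\xi|<\frac12\}\times U'$, and define
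$$\Psi(z_1,\dots,z_d)=e^{F(w)-F(0)}\prod_i\big(1+\xi_i\,\chi_i(\gamma_i,\beta_i(w))\big).$$
Call a measurable function on $\Omega$ *admissible* if it is holomorphic in $(w,\xi)$ for each $\gamma$ and its value at $(0,0,\gamma)$ does not depend on $\gamma$. Write $o=(0,0,0)$. The function $\Psi$ is admissible in each state, has no zeros, and equals $1$ at $(o,\dots,o)$.

Define a signed measure of total mass one by
$$\nu_i(g)=\mathbb E\big[(1-4\Lambda(\omega_i))\,g(\omega_i,0,\omega_i)+4\Lambda(\omega_i)\,g(\omega_i,\tfrac14,\omega_i)\big].$$
It is carried by $\Omega'=U'\times\{|\xi|\le\frac14\}\times U'$. Since $\Psi$ is affine in each $\xi_i$ and $\varphi_i=1+\Lambda\chi_i$, the expectation in (13) equals $(\nu_1\otimes\cdots\otimes\nu_d)(\Psi)$.

**Step 2: three estimates.** Let $K_2=\max(K,4/\varrho,8)$ and $\Gamma(w,\xi,\gamma)=e^{K_2(\|w\|+|\xi|)}-1$.

First, let $z^{(j)}$ denote $z$ with $z_j$ replaced by $o$. By (i), this replacement changes $\log\Psi$ by at most $K\|w_j\|+2|\xi_j|$. Thus
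$$\Big|\frac{\Psi(z)}{\Psi(z^{(j)})}-1\Big|\le\Gamma(z_j)\qquad\text{for all }z\text{ and }j. \tag{14}$$

Second, if $g$ is admissible and $|g|\le A$ on $\Omega$, then
$$|g(z)-g(o)|\le\Gamma(z)\,\big(A-|g(o)|\big)\qquad(z\in\Omega'). \tag{15}$$
To prove this, we may take $A=1$ and $z=(w,\xi,\gamma)$ with $(w,\xi)\ne(0,0)$. The function $f(t)=g(tw,t\xi,\gamma)$ is holomorphic at distance less than $R$ from $[0,1]$, where $1/R=2\|w\|/\varrho+4|\xi|$. For $t\in[0,1]$ the Schwarz–Pick lemma gives
$$|f'(t)|\le\frac{1-|f(t)|^2}R\le\frac2R\big(1-|f(0)|+|f(t)-f(0)|\big).$$
By Grönwall's inequality, $|f(1)-f(0)|\le(e^{2/R}-1)(1-|f(0)|)$, which implies (15).

Third, $\Lambda(\gamma)$ and $\Gamma(\gamma,0,\gamma)$ both vanish linearly at $\gamma=0$. So if $\delta\le1/(2K_3)$, then (12) gives
$$\int\Gamma(1+\Gamma)\,d|\nu_i|\le K_3\,\mathbb E\big[\|\omega_i\|e^{K_3\|\omega_i\|}\big]\le2K_0K_3\delta\le\tfrac14, \tag{16}$$
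where the last inequality is our choice of $\delta$.

**Step 3: integrate one coordinate at a time.** Let $\Psi_k(z_{k+1},\dots,z_d)$ be the integral of $\Psi$ against $\nu_1\otimes\cdots\otimes\nu_k$. By (14), $|\Psi|\le\prod_i(1+\Gamma(z_i))$. Hence these integrals converge absolutely and are admissible in each remaining state. We claim that $\Psi_k$ has no zeros and satisfies (14) for all $j>k$. This is known for $k=0$. Assume it for $k-1$.

For $y=(z_{k+1},\dots,z_d)$ put $R_y(z)=\Psi_{k-1}(z,y)/\Psi_{k-1}(o,y)$. Then $|R_y-1|\le\Gamma$, so (16) gives
$$\Psi_k(y)=\Psi_{k-1}(o,y)\,\nu_k(R_y),\qquad|\nu_k(R_y)-1|\le\tfrac14. \tag{17}$$
In particular $\Psi_k$ has no zeros.

Now fix $j>k$, and put $y'=y^{(j)}$ and $A=\Gamma(z_j)$. The function
$$g(z)=\frac{\Psi_{k-1}(z,y)}{\Psi_{k-1}(z,y')}-1$$
is admissible, and the induction hypothesis bounds it by $A$ on all of $\Omega$. We have
$$\frac{\Psi_k(y)}{\Psi_k(y')}-1=\frac{\nu_k(gR_{y'})}{\nu_k(R_{y'})}=g(o)+\frac{\nu_k\big((g-g(o))R_{y'}\big)}{\nu_k(R_{y'})}.$$
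By (15)–(17), its modulus is at most $|g(o)|+\frac13(A-|g(o)|)\le A$. This closes the induction.

Finally, apply (17) with $y=(o,\dots,o)$ for $k=1,\dots,d$. It expresses $\Psi_d$ as a product of $d$ numbers with moduli in $[\frac34,\frac54]$. ∎

## D Proofs of the results in Section 4

Here $C_1,C_2,\dots$ depend only on $(M,\rho,T)$.

### D.1 The flow driven by complex paths

Put $L=2M/\rho$. On $\mathbb T_{\rho/2}$,
$$\max_i\sum_j|\partial_jr_i|\le L,\qquad\max_j\sum_i|\partial_j\partial_ir_i|\le L. \tag{18}$$
The first bound is Cauchy's estimate for $r_i$ in a direction with unimodular entries. For the second, apply Cauchy's estimate to the $\ell^1$-valued function $\partial_jr$ in a direction $\sigma\in\{\pm1\}^d$. This gives $\sum_i|(\sigma\cdot\nabla)\partial_jr_i|\le L$. The bound follows because $\partial_i\partial_jr_i$ is the average of $\sigma_i(\sigma\cdot\nabla)\partial_jr_i$ over $\sigma$.

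Let $\varrho=\rho e^{-LT}/8$ and $\lambda_0=\min(1,\varrho/(MT))$. Take $|\lambda|<\lambda_0$ and $w\in U^d$. Since $r$ is real at real points, (18) gives $|\operatorname{Im}r(z,t)|_\infty\le L|\operatorname{Im}z|_\infty$ on $\mathbb T_{\rho/2}$. While the solution of (3) stays in that tube,
$$|\operatorname{Im}Y_t|_\infty\le\varrho+|\lambda|MT+L\int_0^t|\operatorname{Im}Y_u|_\infty\,du .$$
Therefore $|\operatorname{Im}Y_t|_\infty\le2\varrho e^{LT}=\rho/4$. The solution exists on $[0,T]$ and is holomorphic in $(w,\lambda)$.

Suppose that $w,w'$ differ only in the $j$th path. The column bound makes $r$ an $M$-Lipschitz map in $\ell^1$, so $|Y_t-Y_t'|_1\le e^{2MT}\|w_j-w_j'\|$. Together with (18), this gives
$$|r(Y_t,t)-r(Y_t',t)|_1+|\nabla\cdot r(Y_t,t)-\nabla\cdot r(Y_t',t)|\le C_1\|w_j-w_j'\|. \tag{19}$$

### D.2 Factorization of the weight

Let $\mathcal B=L^1[0,T]$ with the norm $(MT)^{-1}\int|\beta|$, and let $\beta_i(w)$ be the function $t\mapsto r_i(Y_t,t)$. For $\beta\in\mathcal B$ and a path $\gamma$, put $y_t=x_i-(1+\lambda)\int_0^t\beta$ and
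$$P_i(\beta)=\frac{\lambda T}2-\frac{y_T^2}4+\int_0^T\Big(\frac{1+\lambda}2\,y\beta-\frac\lambda4\,y^2\Big)dt,$$
$$\ell_i(\gamma,\beta)=-\frac{\gamma_Ty_T}2+\frac12\int_0^T\gamma\,\big((1+\lambda)\beta-\lambda y\big)\,dt,\qquad S(\gamma)=\frac14\int_0^T\gamma^2\,dt .$$
The $i$th coordinate of $Y$ is $w_i+y$ with $\beta=\beta_i(w)$. Expanding the squares gives
$$\Phi_\lambda(w)=e^{F(w)}\prod_i\exp\Big(\ell_i(w_i,\beta_i(w))-\frac{w_i(T)^2}4-\lambda S(w_i)\Big), \tag{20}$$
$$F(w)=\sum_iP_i(\beta_i(w))-(1+\lambda)\int_0^T\nabla\cdot r(Y_t,t)\,dt .$$

Recall that $|x_i|\le M$. On $\|\beta\|<3$, each $P_i$ is thus bounded and Lipschitz with constant $C_2$, and $|\ell_i(\gamma,\beta)|\le C_2\|\gamma\|$. By (19), hypothesis (i) of Lemma C.1 holds with $K=C_3$. Also $|F|\le C_3d$.

We now take $\lambda=h+\theta$, where $\operatorname{Re}h>0$, $|h|\le1$ and $N|\theta|\le1$. The factor $e^{-\theta S}$ can grow too fast, so we truncate it:
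$$\varphi_i(\gamma,\beta)=\exp\Big(\ell_i(\gamma,\beta)-\frac{\gamma_T^2}4-hS(\gamma)\Big)\,E_N(-\theta S(\gamma)).$$
For $\gamma\in U$ we have $\operatorname{Re}(-\gamma_T^2)\le1$ and $\operatorname{Re}(-h\gamma_t^2)\le1+2\|\gamma\|$. With (10), this gives hypothesis (ii), after enlarging $C_3$. Write
$$\widetilde\Phi_\theta(w)=e^{F(w)}\prod_i\varphi_i(w_i,\beta_i(w)).$$
By (20), $\widetilde\Phi_\theta$ and $\Phi_{h+\theta}$ have the same Taylor coefficients in $\theta$ through order $N$.

### D.3 Proof of Theorem 4.1(a)

Take $\delta=\delta(\varrho,C_3)$ from Lemma C.1. Put
$$h_0=\min\Big(\frac{\lambda_0}2,\frac{\epsilon_0\delta^2}{16T}\Big),\qquad H=\{\operatorname{Re}h>0,\ |h|<h_0\}.$$
For $h\in H$, let $Z_J(h)$ be the integral of $\Phi_h$ over the real paths in $\mathcal E_J^d$, with the weight $G_h$ on every Schauder coefficient. The integrand grows at most exponentially, so $Z_J$ is holomorphic on $H$.

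Fix $h\in H$ and $N\ge1$. On the disc $|\theta|<h_0/N$, define the holomorphic function
$$\widetilde Z(\theta)=\mathcal L_{h,\theta}^{\otimes d}\,\widetilde\Phi_\theta .$$
Near $\theta=0$, both $\widetilde\Phi_\theta$ and $\Phi_{h+\theta}$ are holomorphic and exponentially bounded on $U^d$, and they agree through order $N$. On such functions, $\mathcal L_{h,\theta}^{\otimes d}$ agrees through order $N$ with integration against the weights $G_{h+\theta}$. Hence
$$\widetilde Z(\theta)=Z_J(h+\theta)+O(\theta^{N+1}). \tag{21}$$

Lemma B.2 applies in each coordinate, because $2\delta\le\varrho$ and $C_3\le1/\delta$. It gives $\widetilde Z(\theta)=\mathbb E\widetilde\Phi_\theta(\omega_1,\dots,\omega_d)$. Lemma C.1 then yields
$$e^{-C_4d}\le|\widetilde Z(\theta)|\le e^{C_4d}\qquad(|\theta|<h_0/N).$$
So $\log\widetilde Z$ is holomorphic on the disc, and its real part is bounded by $C_4d$ in absolute value. If $|\operatorname{Re}f|\le A$ on a disc of radius $R$, the $N$th Taylor coefficient of $f$ is at most $2AR^{-N}$ for $N\ge1$. Using (21), we obtain on all of $H$
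$$\big|\log|Z_J|\big|\le C_4d,\qquad\frac{|\partial_h^N\log Z_J|}{N!}\le2C_4d\Big(\frac N{h_0}\Big)^N,\qquad\frac{|\partial_h^NZ_J|}{N!}\le e^{C_4d}\Big(\frac N{h_0}\Big)^N. \tag{22}$$

For real $h>0$, the functional $\Phi_h$ is bounded and continuous on real paths. Uniform convergence of the Schauder series and (4) give $Z_J(h)\to Z(h)$ for $0<h<h_0$. By Vitali's theorem the convergence is locally uniform on $H$. Thus $Z$ also satisfies (22). It has no zeros on the convex set $H$, so it has a holomorphic logarithm there that is real for real $h$.

Every derivative of $\log Z$ is bounded on $H$, so $\log Z$ and all its derivatives extend continuously to $h=0$. Apply Taylor's formula on the segment $[0,h]$ and use $N^N\le e^NN!$. The remainder after $N$ terms is at most $2C_4d\,(e/h_0)^NN!\,|h|^N$. The functions $\log Z$ and $\log q_0^h(x)$ differ by a constant, and (9) identifies the Taylor coefficients of the latter as the $a_n$. This proves (6) with $C=e\max(1,2C_4)/h_0$. ∎

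### D.4 Resummation

Write $D_R=\{h:\operatorname{Re}(1/h)>1/R\}$ and $\Sigma_a=\{\zeta:\operatorname{dist}(\zeta,[0,\infty))<a\}$. We use the following published result.

**Nevanlinna–Sokal theorem** (Sokal, 1980). *Let $f$ be holomorphic on $D_R$, and suppose that $|f(h)-\sum_{n<N}f_nh^n|\le A\sigma^NN!\,|h|^N$ there for all $N\ge0$. Then $B_f(\zeta)=\sum f_n\zeta^n/n!$ converges for $|\zeta|<1/\sigma$ and continues holomorphically to $\Sigma_{1/\sigma}$. It is $O(e^{|\zeta|/R})$ on $\Sigma_{1/(2\sigma)}$, and $f(h)=h^{-1}\int_0^\infty e^{-\zeta/h}B_f(\zeta)\,d\zeta$ on $D_R$.*

For $\sigma=R=1$, the implied constant is at most $K_*A$ with $K_*$ absolute. Indeed, these $f$ form a Banach space normed by the least admissible $A$. The map $f\mapsto B_f$ is linear into the holomorphic functions on $\Sigma_{1/2}$ with norm $\sup e^{-|\zeta|}|B_f|$. Both norms control every coefficient $f_n$, so its graph is closed and it is bounded.

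*Proof of Theorem 4.1(b).* Apply this to $f(h)=\log q_0^{h/C}(x)-a_0$, with $A=d$ and $\sigma=R=1$. The hypothesis for $N\ge1$ is (6). The case $N=0$ follows from $N=1$, since $|h|<1$ on $D_1$. ∎

*Proof of Corollary 4.2.* For (a), use $C^Nh^NN!\le N!/N^N\le2^{1-N}$ and $N\ge1/(Ch)-1$.

For (b), the map $\zeta=-\log(1-z)/(4C)$ sends the unit disc into $\Sigma_{1/(2C)}$, and $e^{C|\zeta|}\le(1-|z|)^{-1/4}$. Cauchy's estimate on $|z|=n/(n+1)$ gives $|b_n|\le eK_*d\,(n+1)^{1/4}$. For $\zeta\ge0$ we have $B(\zeta)=\sum_nb_n(1-e^{-4C\zeta})^n$, and
$$\frac1h\int_0^\infty e^{-\zeta/h}(1-e^{-4C\zeta})^n\,d\zeta=\frac{n!}{(\mu+1)\cdots(\mu+n)}=O_\mu(n^{-\mu}).$$
Since $\mu>5/4$, we may integrate (7) term by term. Summing the terms with $n>N$ gives the bound. ∎

*Proof of Corollary 4.3.* Average (6) with $N=2$ over $p_0$. The case $N=1$ gives $|\bar a|\le C$, so the stated interval lies in $(0,1/C)$. ∎

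*Proof of Theorem 4.4.* Enlarge $M$ so that $x\in[-M,M]^d$. The last bound in (22), Taylor's formula and (9) give, on $H$ and for all $N\ge0$,
$$\Big|q_0^h(x)-\sum_{n<N}c_nh^n\Big|\le A\sigma^NN!\,|h|^N,\qquad\sigma=e/h_0,$$
with $A$ depending on $d$. In particular $|c_n|\le A\sigma^nn!$.

Let $R>0$ be arbitrary. The set $D_R\setminus H$ has compact closure in the right half-plane, so Proposition 3.3 bounds $|q_0^h(x)|$ on it by some $A_R$. On that set $\sigma|h|\ge1$. Since $\sum_{n<N}n!\le N!$, the displayed estimate holds on all of $D_R$, with $A+A_R$ in place of $A$ and the same $\sigma$. Apply the Nevanlinna–Sokal theorem for each $R$. ∎

## E Details of the examples in Section 5

### E.1 Proof of Proposition 5.1

With $\tau=T-t$, the ratio $f=q^h/\pi$ solves
$$\partial_\tau f=h\mathsf Lf+(1+h)\epsilon\mathsf Af,\qquad f|_{\tau=0}=1,$$
where $\mathsf L=\partial_x^2-x\partial_x$ and $\mathsf Af=(x-\partial_x)(f\tanh^3x)$. On Taylor series at zero, $\mathsf A$ raises the order of vanishing by at least two, and $\mathsf L$ lowers it by at most two. The coefficients of $h^nx^j$ in $f$ thus satisfy a triangular system of ODEs. Its solution at $\tau=T$ is
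$$\sum_k\frac{T^k}{k!}\big(h\mathsf L+(1+h)\epsilon\mathsf A\big)^k1 .$$

A word that contributes to $h^nx^0$ has at most $n$ letters $\mathsf L$, and no more letters $\mathsf A$ than $\mathsf L$. So this coefficient is a polynomial in $\epsilon$ of degree at most $n$. It equals $1$ for $n=0$, and it vanishes at $\epsilon=0$ for $n\ge1$. Taking the formal logarithm, $a_n(\epsilon)$ is a polynomial of degree at most $n$ with the same linear term. Since $\mathsf L1=0$,
$$\sum_na_n'(0)h^n=(1+h)\sum_kp_kh^k,\qquad p_k=\frac{T^{k+1}}{(k+1)!}\,(\mathsf L^kg)(0),\qquad g=\mathsf A1 .$$

Substitute $x=iy$. Then $\mathsf L=-(\partial_y^2+y\partial_y)$ and $g=y\tan^3y+(\tan^3y)'=\sum_kg_ky^{2k}$. All $g_k$ are nonnegative, and this series has radius of convergence $\pi/2$. Hence $|(\mathsf L^kg)(0)|\ge(2k)!\,g_k$, and
$$\limsup_k\,(|p_k|/k!)^{1/k}\ge16T/\pi^2 .$$
Because $|p_k|\le\sum_{n\le k}|a_n'(0)|$, the sequence $(|a_n'(0)|/n!)^{1/n}$ does not tend to zero.

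Suppose that $(|a_n(\epsilon)|/n!)^{1/n}\to0$ on a set of positive measure. By Egorov's theorem the convergence is uniform on some $E\subset[-R,R]$ with $|E|>0$. The Bernstein and Remez inequalities for polynomials of degree at most $n$ give
$$|a_n'(0)|\le\frac nR\sup_{[-R,R]}|a_n|\le\frac nR\Big(\frac{8R}{|E|}\Big)^n\sup_E|a_n| .$$
This forces $(|a_n'(0)|/n!)^{1/n}\to0$, a contradiction. ∎

### E.2 Proof of Proposition 5.2

On $|\operatorname{Im}z|<\pi/4$ we have $|\tanh z|\le1$ and $|\operatorname{sech}^2z|\le2$. So for $\kappa\ge1$, Assumption 3.1 holds with $\rho=\pi/4$ and $M=6\kappa$. Below, $K$ denotes constants that depend only on $\kappa$.

In (4), add the drift $-hY$ by Girsanov's theorem. This gives
$$f_h:=\frac{q_0^h(0)}{\pi(0)}=\mathbb E\exp\Big((1+h)\int_0^1(x\cdot r-\nabla\cdot r)(X_t)\,dt\Big),$$
where $dX=[-hX-(1+h)r(X)]\,dt+\sqrt{2h}\,dW$ and $X_0=0$. A direct computation shows that
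$$|x\cdot r-\nabla\cdot r-\kappa d\,m^2G|\le2\kappa,\qquad G(x)=\frac1d\sum_i(\operatorname{sech}^2x_i-x_i\tanh x_i)\le1 .$$
At $h=0$ the trajectory stays at zero, where $\nabla\cdot r=0$. Thus $f_0=1$.

**Small noise.** For $h\le1$ the drift is odd. It is Lipschitz in the Euclidean norm uniformly in $d$, since its Jacobian has bounded row and column sums. Also $|\nabla m|\le d^{-1/2}$. Hence $m(X_t)$ is an odd function of $W$ with Lipschitz constant $K\sqrt{h/d}$ in Cameron–Martin directions. Gaussian concentration gives
$$\mathbb P(|m(X_t)|>u)\le2e^{-du^2/(Kh)}.$$
So there is $h_1>0$, independent of $d$, such that $\mathbb Ee^{2\kappa d\,m(X_t)^2}\le K$ for $h\le h_1$ and all $t$. Jensen's inequality in $t$ gives $f_h\le K$.

Since the coordinates of $r$ are bounded, $\mathbb EG(X_t)^2\le K$. Jensen's inequality and the Cauchy–Schwarz inequality give
$$\log f_h\ge-4\kappa-2\kappa\int_0^1\big(\mathbb E[d^2m(X_t)^4]\,\mathbb E[G(X_t)^2]\big)^{1/2}dt\ge-K .$$
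Therefore $d^{-1}\log f_h\to0$ for $h\le h_1$.

By (6), each $a_n/d$ is bounded in $d$. Let $(\alpha_n)_{n\ge1}$ be any joint subsequential limit. Passing to the limit in (6) gives $|\sum_{1\le n<N}\alpha_nh^n|\le C^NN!\,h^N$ for every $N$ and all small $h$. Hence every $\alpha_n$ is zero, which proves $a_n/d\to0$.

**The reverse SDE.** Take $h=1$. Let $d\xi=-\xi\,dt+\sqrt2\,dW$ with $\xi_0=0$, and consider the trial process $X_t'=\xi_t+\mu t(1,\dots,1)$ for a constant $\mu$. Its drift is $-X'+\mu(1+t)(1,\dots,1)$. By Girsanov's theorem, its relative entropy with respect to $X$ is
$$\frac14\,\mathbb E\int_0^1\big|\mu(1+t)(1,\dots,1)+2r(X_t')\big|^2dt\le2d\mu^2+2d\kappa^2\int_0^1\mathbb E\,m(X_t')^4\,dt .$$
The coordinates of $X_t'$ are independent with law $\mathcal N(\mu t,1-e^{-2t})$. As $d\to\infty$, the averages $m(X_t')$ and $G(X_t')$ converge in $L^2$ to their means $m_t$ and $G_t$, uniformly in $t$. The Gibbs variational inequality gives
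$$\liminf_{d\to\infty}\frac{\log f_1}d\ge2\kappa\int_0^1m_t^2G_t\,dt-2\mu^2-2\kappa^2\int_0^1m_t^4\,dt. \tag{23}$$

Let $\chi_t>0$ be the mean of $\operatorname{sech}^2$ under $\mathcal N(0,1-e^{-2t})$. As $\mu\to0$ we have $m_t=\mu t\chi_t+O(\mu^2)$. Gaussian integration by parts gives $G_t=e^{-2t}\chi_t+O(\mu)$. The right side of (23) is therefore
$$2\mu^2(\kappa I-1)+O(\mu^3),\qquad I=\int_0^1t^2e^{-2t}\chi_t^3\,dt>0 .$$
It is positive when $\kappa>1/I$ and $\mu>0$ is small enough. ∎
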